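# A centerpoint theorem for the half-region depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution-free lower bound for the maximal half-region depth is proved. Let two independent curves with the same law satisfy $X\le Y$ with probability $q>0$ and cross $N<\infty$ times on average. Then the maximal depth over all continuous curves is at least $\exp(-C\Lambda\log^2\Lambda)$, where $\Lambda=(3+N)/q$ and $C$ is an absolute constant. For $q\le1/64$ and $N\ge2$ the exponent is optimal up to the factor $\log^2\Lambda$. The mean number of crossings cannot be replaced by any moment of order less than one. For data in $\mathbb R^d$, with $d\ge2$ and $q\le1/16$, the worst-case exponent is shown to be of exact order $\log(1/q)+\sqrt{d\log(1/q)}$. These bounds carry over to the breakdown point of the half-region median.

*Keywords:* Functional data; Half-region depth; Centerpoint theorem; Crossings; High-dimensional data

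## 1. Introduction

Data depth is a standard tool for ordering curves and for defining their median. The half-region depth of López-Pintado and Romo (2011) assigns to a curve the smaller of two masses: that of the curves lying entirely below it, and that of the curves lying entirely above it. Its authors recommend it for smooth curves and for high-dimensional vectors, and they offer a modified version for curves that cross often. Later work has examined its axiomatic properties (Nieto-Reyes and Battey, 2016), its consistency (Gijbels and Nagy, 2015; Kuelbs and Zinn, 2015) and its degeneracy for processes such as Brownian motion (Chakraborty and Chaudhuri, 2014; Kuelbs and Zinn, 2015).

These results do not answer the question behind the recommendation: how many crossings, or how many dimensions, can the depth tolerate? For the half-space depth the corresponding answer is the centerpoint theorem (Rado, 1946). Every law on $\mathbb R^d$ has a point of depth at least $1/(d+1)$, and this underlies the robustness of Tukey's median (Donoho and Gasko, 1992).

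We prove a theorem of this kind for the half-region depth. Some pairs of observations must be ordered, since otherwise the depth vanishes. If $q=\Pr(X\le Y)>0$ and $N$ is the mean number of crossings of two independent observations, we show that

$$\sup_x S_H(x,P)\ \ge\ \exp(-C\Lambda\log^2\Lambda),\qquad \Lambda=\frac{3+N}{q}.$$

No smoothness, symmetry or dimension enters. For $q\le1/64$ and $N\ge2$ there are laws of maximal depth at most $\exp(-c\Lambda)$. A bound on a fractional moment of the number of crossings gives no guarantee at all.

The closest earlier results are combinatorial. Fox, Pach and Tóth (2010) find two linear-size subsets of a partial order, one below the other, when the proportion of comparable pairs exceeds one half by a fixed margin. Fox, Pach and Suk (2023) allow any positive proportion of disjoint pairs of plane curves, provided that every two curves meet at most once. Suk and Zhou (2026) list the extension to a bounded number of intersections as open. Our theorem is restricted to graphs over a common interval, but it bounds only the average number of crossings and has a nearly optimal exponent. Pach, Rubin and Tardos (2016) showed that many tangencies force many crossings, and we use their idea of charging contacts to crossings on many scales. For binary vectors, our finite-dimensional bound is due to Hunter, Milojević, Sudakov and Tomon (2024), who settled a conjecture of Singer and Sudan (2022). Their proof takes a union bound over the vertices of the cube, and we treat real coordinates by a different method.

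Section 2 fixes the notation. Section 3 treats vectors, and Section 4 proves the functional theorem. Section 5 shows that it is nearly optimal, and Section 6 gives the consequence for robustness.

## 2. Maximal half-region depth

Let $I$ be a compact interval, and let $X,Y$ be independent with law $P$ on $C(I)$. Inequalities between curves or vectors are pointwise. The letters $C,c$ denote positive absolute constants whose values may change.

**Definition 1.** The half-region depth and the maximal depth are

$$S_H(x,P)=\min\{P(X\le x),P(X\ge x)\},\qquad S^*(P)=\sup_{x\in C(I)}S_H(x,P).$$

The number of crossings $\operatorname{cr}(x,y)$ is the supremum of the $k$ for which $x-y$ has strictly alternating signs at some points $t_0<\dots<t_k$, with $\operatorname{cr}(x,x)=0$. We put

$$q(P)=\Pr(X\le Y),\qquad N(P)=E\operatorname{cr}(X,Y).$$

The same definitions apply in $\mathbb R^d$, a vector being a function on $\{1,\dots,d\}$. They also apply to an empirical law $P_n$, so our bounds hold for the sample depth as well.

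Since $X\le x\le Y$ implies $X\le Y$, we have

$$S^*(P)\le\sqrt{q(P)}. \tag{1}$$

We seek a converse to (1). The supremum has to run over all curves, and not only the observed ones. Indeed, take two bundles of $n/2$ pairwise crossing lines, one bundle above the other. Then $q\ge1/4$ and $N\le1$, but every observed line has depth $1/n$.

The following proposition reduces the problem to finite sets of vectors. For finite $D\subset I$, let $P_D$ be the law of $(X(t))_{t\in D}$.

**Proposition 1.** *(a) If $P$ is a law on $\mathbb R^d$, then $S^*(P_n)\to S^*(P)$ almost surely.*

*(b) If $P$ is a law on $C(I)$, then $S^*(P)\ge\inf_D S^*(P_D)$.*

**Proof.** Part (a) follows from the multivariate Glivenko–Cantelli theorem.

For (b), let $0<\eta<\delta<\inf_DS^*(P_D)$, and choose a compact set $\mathcal K$ with $P(\mathcal K)>1-\eta$. Take grids $D_m$ with mesh tending to zero, and vectors $z_m$ of depth at least $\delta$ under $P_{D_m}$. Let $u_m$ be the pointwise supremum of those $y\in\mathcal K$ with $y\le z_m$ on $D_m$. These functions are uniformly bounded and equicontinuous, so a subsequence converges uniformly to some $u$.

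If $y\in\mathcal K$ and $y\ge z_m$ on $D_m$, then $y\ge u_m-o(1)$ on $I$, uniformly in $y$. Hence $P(X\le u+\varepsilon)$ and $P(X\ge u-\varepsilon)$ are at least $\delta-\eta$ for every $\varepsilon>0$. Thus $S_H(u,P)\ge\delta-\eta$. □

## 3. Finite-dimensional version

We first write the indicator of $\{x\le y\}$ as a mixture of products, with a loss of second order in norms close to $L^1$.

**Proposition 2.** *Let $\mu,\nu$ be finitely supported laws on $\mathbb R$, let $0<\theta\le1/12$, and put $r=1+\theta$. There are a probability measure $\lambda$ and nonnegative functions $a_w,b_w$ on the supports of $\mu,\nu$ such that*

1. *$a_w(x)b_w(y)=0$ if $x>y$, and $\int a_w(x)b_w(y)\,\lambda(dw)=1$ if $x\le y$;*
2. *$\int\|a_w\|_{L^r(\mu)}\|b_w\|_{L^r(\nu)}\,\lambda(dw)\le1+C\theta^2$.*

**Proof.** Represent the atoms of $\mu$ and $\nu$, in increasing order, by consecutive subintervals of $[-1,1]$ whose lengths are their masses. At a common atom, put the interval of $\mu$ first. Let $U$ and $V$ be independent and uniform on the intervals of $\mu$ and of $\nu$, respectively. The corresponding atoms satisfy $x\le y$ exactly when $U<V$, almost surely. It suffices to construct $a_w,b_w$ as functions of $U,V$, because averaging over the interval of each atom preserves 1 and does not increase the norms.

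For $|s|\le1$ we have $\Pr(V<s)-\Pr(U>s)=s$. Therefore the positive part of $U$ and the negative part of $V$ satisfy

$$EU_+\le\Pr(V<U),\qquad EV_-\le\Pr(V<U). \tag{2}$$

Put $u=U/(8\theta)$, $v=V/(8\theta)$, $\xi=(1+e^{-u})^{-1}$ and $\zeta=(1+e^{-v})^{-1}$. Let $\lambda$ be the arcsine law on $(0,1)$, and define

$$a_w=\Big(\frac{w}{w-\xi}\Big)^{1/2}\mathbf 1\{\xi<w\},\qquad b_w=\Big(\frac{1-w}{\zeta-w}\Big)^{1/2}\mathbf 1\{w<\zeta\}.$$

Property 1 is Abel's identity $\int_\xi^\zeta\{(w-\xi)(\zeta-w)\}^{-1/2}dw=\pi$.

On $\{U<V\}$ let $k=\int(a_wb_w)^r\,d\lambda$ and $D=(\zeta-\xi)^{-1}-1$. Under $a_wb_w\,\lambda(dw)$, the variable $w$ has the form $\xi+(\zeta-\xi)B$ with $B$ arcsine distributed, and $a_wb_w\le1+D/\{B(1-B)\}$. Since $E\{B(1-B)\}^{-1/4}<3$, Jensen's inequality gives

$$k\le(1+3D^{1/4})^{4\theta}.$$

Now

$$1+D=(1+e^u)(1+e^{-v})\big(1+(e^{v-u}-1)^{-1}\big).$$

Whenever $1+D=\prod_i(1+D_i)$ with $D_i\ge0$, we have $1+3D^{1/4}\le\prod_i(1+3D_i^{1/4})$. Also, $1+3e^{u/4}\le e^{u_+/2}(1+3e^{-|u|/4})$. Set

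$$\rho_1=e^{-|u|/4},\qquad\rho_2=e^{-|v|/4},\qquad\rho_3=(e^{v-u}-1)^{-1/4}.$$

On $\{U<V\}$ we have $U_++V_-\le1$, so the weighted arithmetic–geometric mean inequality yields

$$k\le e^{(U_++V_-)/4}\prod_{i=1}^3(1+3\rho_i)^{4\theta}\le1+\tfrac12(U_++V_-)+16\theta(\rho_1+\rho_2+\rho_3).$$

The densities of $u$, $v$ and $v-u$ are at most $8\theta$, so $E[\rho_i;U<V]\le C\theta$. Together with (2), this gives $E[k;U<V]\le1+C\theta^2$. By Jensen's inequality, the integral in 2 is at most $E[k;U<V]^{1/r}$. □

**Theorem 1.** *Let $P$ be a law on $\mathbb R^d$ with $q(P)>0$, and put $L=\log(1/q(P))$. Then*

$$S^*(P)\ge\exp\{-C(L+\sqrt{dL})\}.$$

**Proof.** If $L=0$, then $P$ is a point mass. Otherwise, by Proposition 1(a) and the convergence $q(P_n)\to q(P)$, we may assume that $P$ has finite support. For $f,g\ge0$ put

$$\Phi(f,g)=E[f(X)g(Y);X\le Y].$$

We start from $f=g=1$ and treat the coordinates in turn, keeping $Ef^r=Eg^r=1$.

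At coordinate $i$, apply Proposition 2 to the laws of that coordinate under $f^r\,dP$ and $g^r\,dP$. Then

$$\Phi(f,g)=\int\Phi(fa_w,gb_w)\,d\lambda,\qquad\int\|fa_w\|_r\|gb_w\|_r\,d\lambda\le1+C\theta^2.$$

For some $w$, replacing $f,g$ by the normalized functions $fa_w,gb_w$ therefore reduces $\Phi$ by a factor of at most $1+C\theta^2$. From then on, $f(x)g(y)>0$ implies $x(i)\le y(i)$.

After $d$ steps, Hölder's inequality gives

$$e^{-L-C\theta^2d}\le Ef\cdot Eg\le\{P(f>0)P(g>0)\}^{\theta/r}.$$

The coordinatewise maximum of $\{f>0\}$ lies below all of $\{g>0\}$. Its depth is thus at least $\exp\{-r(L/\theta+C\theta d)\}$. Take $\theta=\min\{1/12,\sqrt{L/d}\}$. □

To show that this order is exact, we use a block version of the set-disjointness example (see Singer and Sudan, 2022; Hunter et al., 2024).

Divide $sm$ coordinates into $s\ge1$ blocks of size $m\ge2$. A *lower vector* equals 2 at one coordinate of each block and 0 elsewhere. An *upper vector* equals 1 at one coordinate of each block and 3 elsewhere. Let $P_{s,m}$ give mass $1/2$, uniformly spread, to each kind.

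**Proposition 3.** *We have $q(P_{s,m})\ge4^{-1-s/m}$ and $S^*(P_{s,m})\le2^{-s-1}$. Moreover, for $d\ge2$ and $0<q\le1/16$, there is a law $P$ on $\mathbb R^d$ with $q(P)\ge q$ and*

$$S^*(P)\le\exp\{-c(L+\sqrt{dL})\},\qquad L=\log(1/q).$$

**Proof.** A lower vector is below an upper vector when their selected coordinates are disjoint. This has probability $(1-1/m)^s\ge4^{-s/m}$. No other distinct support points are comparable.

If $z$ is below a lower vector or above an upper vector, its depth is at most $m^{-s}/2$. Otherwise, let $u_i$ be the proportion of block $i$ on which $z\ge2$. Then

$$P(X\le z)P(X\ge z)\le\tfrac14\prod_iu_i(1-u_i)\le4^{-s-1}.$$

This proves the first assertion.

Put $\ell=\log_4(1/q)-1\ge1$. If $\ell\le d/4$, take $m=\lceil\sqrt{d/\ell}\rceil$ and $s=\lfloor d/m\rfloor$, repeating a coordinate to reach dimension $d$. Then $s/m\le\ell$ and $s+1\ge\sqrt{d\ell}/2$, as required. If $\ell>d/4$, take the uniform law on $\lfloor1/q\rfloor$ pairwise incomparable points. Its maximal depth is at most $2q$. □

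## 4. The functional centerpoint theorem

**Theorem 2.** *Let $P$ be a law on $C(I)$ or on $\mathbb R^d$, with $q(P)\ge q>0$ and $N(P)\le N<\infty$. Put $\Lambda=(3+N)/q$. Then*

$$S^*(P)\ge\exp(-C\Lambda\log^2\Lambda).$$

Together with (1), this shows that along any sequence of laws with bounded mean number of crossings, the maximal depth tends to zero if and only if $q(P)$ does.

The proof works with the ranks in a large sample. We first show that the two curves of a typical ordered pair never come very close. We then show that one can travel between them by following a few other sample curves. Finally, we encode these routes so economically that many pairs must share the same one.

### 4.1. Rank diagrams

A *diagram* consists of $n$ curves and times $0,\dots,T$. At each time $t$, the ranks $r_a(t)$ of the curves form a permutation of $1,\dots,n$. Each step $t\to t+1$ swaps exactly two curves, which have consecutive ranks. The steps *of* a time interval are those with both ends in it.

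Write $a\prec b$ if $r_a(t)<r_b(t)$ for all $t$. In this section a *pair* always means such an $(a,b)$, and its *gap* is $g(t)=r_b(t)-r_a(t)$. The gap changes by at most one per step. Let $Q$ be the number of pairs.

A *lens* of two curves is the time interval between two successive swaps of these curves with each other. Its *height* is their largest rank distance on that interval. There are at most $T$ lenses.

### 4.2. Close approaches

An *$(h,w)$-valley* of a pair is a maximal time interval on which $g<w$, provided that it contains a time with $g\le h$. We fix one such time and call it the *bottom* of the valley.

The next proof uses a simple form of the cuttings of computational geometry (Chazelle and Friedman, 1990). The use of four-cycles to control contacts between curves has a precedent in Pinchasi and Radoičić (2003).

**Proposition 4.** *Let $h,w$ be positive integers with $4h\le w\le n$. Let $V$ be the total number of $(h,w)$-valleys of all pairs, and let $M$ be the number of lenses with height in $(h,w]$. Then*

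$$V\le CM+C(h/w)^{1/2}(n^2+T).$$

**Proof.** Divide the ranks into strips of $w$ consecutive values, with a uniformly random offset. For each strip, divide time greedily into maximal intervals containing at most $w$ steps at which a curve enters the strip. A strip with one of its intervals is a *cell*. A given swap lies on a strip boundary with probability $1/w$. Hence the expected number of cells is at most

$$3n/w+2T/w^2\le3(n^2+T)/w^2.$$

An *arc* is a maximal stay of a curve in a cell. Each cell has at most $2w$ arcs. Retain the arcs independently with probability $\rho=1/(6h)$.

Call a valley of $(a,b)$ with bottom $t$ *isolated* if, at time $t$, both curves are on retained arcs of one cell, and no other retained arc of that cell has rank in $[r_a(t)-h,r_b(t)+h]$. This has probability at least $\frac34\cdot\frac12\rho^2$.

For each cell, form a bipartite graph on a lower and an upper copy of its retained arcs. An isolated valley gives an edge from the lower copy of the arc of $a$ to the upper copy of the arc of $b$, labelled by the bottom. There are no parallel edges: two curves that stay in a strip have gap less than $w$, so they remain in the same valley.

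Insert the edges in order of their labels. Whenever an insertion creates a four-cycle, delete the four edges of one such cycle. After each operation the graph has no four-cycle. By the theorem of Kővári, Sós and Turán (1954), a bipartite graph with $k$ vertices on each side and no four-cycle has at most $Ck^{3/2}$ edges. This bounds the edges left at the end. It remains to count the deleted cycles.

*Each deleted cycle gives a lens.* Let $e_3,e_4$ be its last two inserted edges, with labels $t_3\le t_4$. Their endpoints differ on at least one side. Suppose this is the lower side, the other case being symmetric. Let $y'$ be the lower endpoint of $e_3$ and $y$ that of $e_4$. The other edge of the cycle at $y$ has a label $t_*\le t_3$.

The arc $y$ is present throughout $[t_*,t_4]$, and its curve is below both upper curves of the cycle. Isolation of $e_3$ therefore places $y$ more than $h$ ranks below $y'$ at time $t_3$.

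The three arcs other than $y$ form a path in the graph, so their time intervals together cover $[t_*,t_4]$. The curve of $y'$ is never above any of them. Consequently, as long as it stays above $y$ within $[t_*,t_4]$, it stays in the strip, and hence on the retained arc $y'$. By isolation of the two edges at $y$, it cannot stay there forward until $t_4$ or backward until $t_*$.

Thus $t_3$ belongs to a lens contained in $(t_*,t_4)$. This lens lies on the retained arcs $y,y'$ and has height in $(h,w]$.

*A lens is obtained at most once from each side.* Suppose that two deleted cycles give the same lens from the same side. The first three edges of each have labels no later than the end of the lens, and the fourth edges have later labels. So these six edges are present together once all labels up to the end of the lens have been processed. Each triple contains a path of length two from $y$ to $y'$. The two paths are edge-disjoint and form a four-cycle, a contradiction.

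The expected number of deleted cycles is therefore at most $2\rho^2M$. Given the strips, the number $k$ of retained arcs in a cell is binomial with mean at most $w/(3h)$, so $Ek^{3/2}\le C(w/h)^{3/2}$. We obtain

$$\tfrac38\rho^2V\le8\rho^2M+C(w/h)^{3/2}(n^2+T)/w^2.$$

Dividing by $\rho^2$ completes the proof. □

For the rest of the section, fix $\Lambda\ge3$ and a sufficiently large absolute constant $C_0$. Constants $C$ do not depend on $C_0$, except in bounds of the form $\exp(\pm C\Lambda\log^2\Lambda)$. Put

$$J=\lceil C_0\Lambda\rceil,\qquad K=J^3,\qquad w_j=nK^{-j},\qquad h_j=w_{j+4}.$$

We consider diagrams such that

$$n\text{ is a power of }K,\qquad n\ge K^{J+4},\qquad n^2+T\le\Lambda Q. \tag{3}$$

We shall discard six sets of pairs, each of size at most $Q/10$.

Apply Proposition 4 to $(w_{j+1},w_j)$ for $0\le j<J$. The height ranges are disjoint and $J\le\sqrt K$, so there are at most $C\Lambda Q$ valleys in total. We *first discard* the pairs with at least $J$ of these valleys. Every remaining pair has $g>w_J$ at all times, since otherwise it would have a valley for each $j$.

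For a remaining pair, divide time greedily, from left to right, into maximal intervals on which $\max g\le K^2\min g$. Call them *episodes*.

An episode other than the last, extended by one step, contains values $g\le w_{j+1}$ and $g\ge w_j$ for some $j<J$. It thus contains a step entering or leaving a valley. These steps are distinct for distinct episodes, so the pair has fewer than $2J$ episodes.

The *level* of an episode is the $j<J$ with $w_{j+1}\le\max g<w_j$. On an episode of level $j$,

$$w_{j+3}\le g<w_j. \tag{4}$$

In particular, the levels of consecutive episodes differ by at most three.

### 4.3. Guides

A *guide* for $(a,b)$ on a time interval is a curve $c$ with $r_a\le r_c\le r_b$ throughout that interval. Divide each episode of level $j$ greedily into maximal intervals having at least $h_j$ guides. By (4), a single time always has that many. Call these intervals *pieces of level $j$*.

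**Proposition 5.** *All but at most $Q/10$ of the remaining pairs have at most $R=7J\log K$ pieces.*

**Proof.** Call a piece *interior* if it is not the first or one of the last two in its episode. Each pair has at most $6J$ other pieces. By (3) and Markov's inequality, it suffices to show that there are at most $CT\log K$ interior pieces in total.

Let $[s,u]$ be an interior piece of level $j$, and write $h=h_j$. Its extension $[s,u+1]$ has fewer than $h$ guides. So do the extensions of the preceding and following pieces. For a fixed pair, different extensions have no step in common.

Let $\gamma(t)$ be the number of curves $c$ that are strictly between $a$ and $b$ at time $t$ and satisfy $c\prec b$ or $a\prec c$. We use the following observation and its mirror image:

> (∗) Fix $a$ and $t$. If $b$ is the $i$th lowest at time $t$ among the curves $b'$ with $a\prec b'$, then the pair $(a,b)$ has $\gamma(t)\ge i-1$ and $g(t)\ge i$.

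Let $m$ be the maximum of $\gamma$ on $[s,u+1]$.

*Suppose that $m<8h$.* At time $s$ there are at least $Kh-1$ curves strictly between $a$ and $b$, and fewer than $h$ of them stay there until $u+1$. So at least $Kh/2$ steps $t\to t+1$ of the extension move $a$ or $b$, and all of them have $\gamma(t)<8h$.

For a given step, there are two choices of the swapped curve that belongs to the pair, and two choices of its role. By (∗), the step is counted for at most $32h$ pairs. Hence there are at most $64T/K$ such pieces at each level, and at most $T$ in total.

*Suppose that $m\ge8h$.* Choose $t_0\in[s,u+1]$ with $\gamma(t_0)=m$. From the $m$ curves counted there, remove those within $h$ ranks of $a$ or $b$. Remove also those that are guides on one of the three extensions. At least $m-5h\ge3m/8$ curves remain.

Let $c$ be one of them, and suppose by symmetry that $c\prec b$. It can leave the region between $a$ and $b$ only by passing below $a$. Thus it is below $a$ at some time in each of the three extensions. It follows that $t_0$ lies in a lens of $a$ and $c$ inside the episode, with height in $(w_{j+4},w_j)$. One of the two swaps bounding this lens is a step $t\to t+1$ of $[s,u+1]$. Charge that swap the amount

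$$\frac1m\le\frac1{\max\{\gamma(t),8h\}}.$$

The piece distributes a total charge of at least $3/8$. By (∗), a given swap receives from level $j$ at most

$$4\sum_{i=1}^{w_j}\frac1{\max\{i-1,8h_j\}}\le C\log K.$$

A swap bounds at most two lenses, and the height of a lens belongs to $(w_{j+4},w_j)$ for at most four values of $j$. The total charge is therefore at most $CT\log K$. □

Our *second discard* consists of the pairs with more than $R$ pieces.

### 4.4. A common separating function

**Proposition 6.** *Under (3), there is a function $f$ on $\{0,\dots,T\}$ such that $r_a\le f\le r_b$ for at least $Q\exp(-C\Lambda\log^2\Lambda)$ pairs $(a,b)$.*

**Proof.** We give most pairs a separating function from a list whose size does not depend on $n$.

*Step 1: boxes.* For each $0\le j<J$, divide the ranks into $n/w_j$ strips of size $w_j$. The *band* of a strip consists of the strip and up to two strips on each side. A swap is *local* to the strip if it involves a rank in the band. Each swap is local to at most six strips of a given level.

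For each strip, divide time greedily into maximal *windows* with at most $h_j^2/K=w_j^2K^{-9}$ local swaps. A strip with one of its windows is a *box*. The number $B_j$ of boxes of level $j$ satisfies

$$B_j\le n/w_j+6K^9T/w_j^2\le6K^9\Lambda Q/w_j^2. \tag{5}$$

A curve is *mobile* in a box if it takes part in at least $h_j$ local swaps of the window. A box with $z$ local swaps has at most $(2z/h_j)^2\le4z/K$ pairs of mobile curves. The sum over all boxes is at most $24JT/K\le Q/10$. Our *third discard* removes the pairs whose two curves are mobile in a common box.

A curve *visits* a box if, at some time of the window, it lies in the strip or an adjacent strip. A visitor either starts the window in the band or takes part in at least $w_j$ local swaps. Thus a box has at most $6w_j$ visitors.

A pair *uses* a box if both of its curves visit it. At most $36w_j^2$ pairs use a given box. By (5), the total number of uses is at most $216JK^9\Lambda Q\le K^{10}Q/10$. Our *fourth discard* removes the pairs that use more than $K^{10}$ boxes.

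*Step 2: segments.* A *segment of level $j$* is a real function on a time interval. It *fits* $(a,b)$ if it lies between $r_a$ and $r_b$ at every time of its domain at which $g\ge w_{j+3}$.

If a remaining pair uses a box of level $j$, then some constant segment on the whole window fits the pair. Indeed, suppose that $a$ is not mobile and visits the box at time $t$. All swaps within $h_j$ ranks of $r_a(t)$ are local, so $a$ stays within $h_j$ of $r_a(t)$ throughout the window. Since $w_{j+3}\ge3h_j$, the multiple of $h_j$ in $[r_a(t)+h_j,r_a(t)+2h_j)$ fits. The case in which $b$ is not mobile is symmetric. Given the box, there are at most $5K^4$ possible values of the constant.

*Step 3: three segments for each piece.* The *initial box* $\beta$ of a piece $[s,u]$ of level $j$ is the box of that level containing rank $r_a(s)$ at time $s$. By (4), the pair uses $\beta$ and all guides of the piece visit it.

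For each box, draw a list of $K^5$ visitors independently and uniformly. The list of $\beta$ contains no guide of a given piece with probability at most

$$\big(1-1/(6K^4)\big)^{K^5}\le e^{-K/6}.$$

Since $Re^{-K/6}\le1/10$, we can fix the lists so that at most $Q/10$ pairs have a piece without a listed guide. These form the *fifth discard*. For each piece of each remaining pair, choose a listed guide $c$.

We now define the *final box* $\beta'$ of the piece. If the window of $\beta$ contains $u$, put $\beta'=\beta$. Otherwise, let $\beta'$ be the box of level $j$ containing rank $r_c(u)$ at time $u$. The pair uses every box of level $j$ through which $c$ passes during $[s,u]$. Hence, in the second case, $\beta'$ is among the first $K^{10}$ distinct boxes of that level through which $c$ passes after the window of $\beta$ ends. Given $\beta$ and $c$, there are at most $K^{10}+1$ possibilities for $\beta'$.

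Take fitting constant segments on the windows of $\beta$ and $\beta'$. On the times strictly between these windows, if there are any, take the segment $r_c$. These segments have level $j$, fit the pair and cover the piece.

*Step 4: passing to the next piece.* A *transition* consists of the final box $\beta'$ of a piece $[s,u]$, of level $j$, and the initial box $\beta''$ of the next piece, of level $j'$. Here $|j-j'|\le3$, and the two windows contain $u$ and $u+1$, respectively.

The two strips are within distance $3w_j$. If $\beta'$ was defined through the guide, this follows from (4). If we put $\beta'=\beta$, it follows from (4) and the fact that one of $a,b$ is not mobile in $\beta$.

Fix two strips. As $u$ increases, the two windows containing $u$ and $u+1$ can only advance. So the number of possible transitions between these strips is at most the sum of their numbers of windows. Each strip is within distance $3w_j$ of at most $CK^3$ strips of the other level. By (5), the number of possible transitions from level $j$ is at most

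$$CK^3\sum_{|j'-j|\le3}(B_j+B_{j'})\le CK^{18}\Lambda Q/w_j^2.$$

Call such a transition *rare* if fewer than $w_j^2K^{-19}$ of the remaining pairs make it. At most $CJ\Lambda Q/K\le Q/10$ pairs make a rare transition. They form the *sixth discard*.

A box of level $j$ is used by at most $36w_j^2$ pairs, and each pair under consideration makes at most $R$ transitions. So at most $36RK^{19}\le K^{20}$ transitions that are not rare start from a given box.

*Step 5: counting.* At least $2Q/5$ pairs remain. We describe the segments of such a pair from left to right.

By (5) and $Q\le n^2$, the first initial box has at most $K^{2J+10}$ possibilities. Given the initial box of a piece, we specify its guide, its final box, its two constants, and either the next initial box or the end of the description. This allows at most

$$K^5(K^{10}+1)(5K^4)^2(K^{20}+1)\le K^{44}$$

possibilities. The number of descriptions is therefore at most

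$$K^{2J+10+44R}\le\exp(C\Lambda\log^2\Lambda).$$

Given a description, define $f(t)$ by a segment of largest level among those covering $t$, breaking ties by order of appearance. Suppose that $t$ lies in a piece of level $j_0$ of a pair with this description. The selected segment has level $j\ge j_0$, and by (4),

$$g(t)\ge w_{j_0+3}\ge w_{j+3}.$$

Since the segment fits, $r_a(t)\le f(t)\le r_b(t)$. Thus $f$ separates every pair with this description. The most frequent description proves the proposition. □

**Proof of Theorem 2.** Restriction to a finite grid does not decrease $q(P)$ or increase $N(P)$. By Proposition 1(b), we may assume that $P$ is a law on $\mathbb R^d$.

Take an independent sample $x_1,\dots,x_n$. At the first coordinate, order the vectors lexicographically, with identical vectors ordered by index. At each later coordinate, order them by value, breaking ties by the preceding order. Join successive orders by adjacent swaps, exchanging two curves exactly once if their order changes and not at all otherwise.

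In the resulting diagram, $x_i$ and $x_k$ are swapped exactly $\operatorname{cr}(x_i,x_k)$ times. The strong law for U-statistics gives, almost surely,

$$\lim T/n^2\le N/2,\qquad\lim Q/n^2\ge q/2.$$

Since $(2+N)/q<\Lambda$, condition (3) holds for all sufficiently large powers $n$ of $K$.

Let $A$ and $B$ be the sets of lower and upper members of the pairs given by Proposition 6. As $Q\ge n^2/\Lambda$, both sets have at least $n\exp(-C\Lambda\log^2\Lambda)$ elements. For all $a\in A$ and $b\in B$ we have $r_a\le f\le r_b$, and hence $x_a\le x_b$. The coordinatewise maximum of $\{x_a:a\in A\}$ therefore has sample depth at least $\exp(-C\Lambda\log^2\Lambda)$. Proposition 1(a) completes the proof. □

## 5. Curves that cross often

We now show that the exponent in Theorem 2 is nearly optimal and that its moment assumption cannot be lowered. The second construction adapts the recursive family of touching curves of Fox, Frati, Pach and Pinchasi (2010).

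**Theorem 3.** *(a) For $0<q\le1/64$ and $N\ge2$, there is a law $P$ on $C(I)$ with*

$$q(P)\ge q,\qquad N(P)\le N,\qquad S^*(P)\le2^{-N/(128q)}.$$

*(b) There are laws $P^{(k)}$ on $C(I)$ with $q(P^{(k)})\ge1/8$ and $S^*(P^{(k)})\to0$, under which*

$$\Pr\{\operatorname{cr}(X,Y)>z\}\le4/z\quad\text{for all }z>0.$$

*In particular, $E\operatorname{cr}(X,Y)^\alpha$ is bounded in $k$ for each $0<\alpha<1$.*

**Proof.** (a) Take $I=[0,2]$, $s=\lfloor(N-1)/(64q)\rfloor\ge1$ and $m=\max\{s,2\}$. With probability $\varepsilon=4\sqrt q$, draw a vector from $P_{s,m}$, interpolate it linearly on $[1,2]$, and extend it as a constant on $[0,1]$. Otherwise, take the curve $U\min\{2t-1,1\}$, with $U$ uniform on $[4,5]$.

Two curves of the first kind cross at most $4s$ times. A curve of the second kind crosses every other curve of the support exactly once. Hence

$$q(P)\ge\varepsilon^2/16=q,\qquad N(P)\le1+4s\varepsilon^2\le N.$$

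Curves of the second kind have an atomless law and are comparable with no other support point, so they contribute nothing to a positive depth. By Proposition 3, $S^*(P)\le2^{-s-1}\le2^{-N/(128q)}$.

(b) Index $4^k$ points of $I$ by $(u,v)\in\{0,1\}^k\times\{0,1\}^k$, in the lexicographic order of $u_1v_1\cdots u_kv_k$. Let $\ell(x,u)$ be the length of the longest common prefix of $x$ and $u$. For $x,y\in\{0,1\}^k$ define

$$a_x(u,v)=\ell(x,u)-k,\qquad b_y(u,v)=k-\ell(y,v),$$

except that $a_x(x,v)=1/2$ when the scalar product $x\cdot v$ is odd. Interpolate linearly, and let $P^{(k)}$ be uniform on these $2^{k+1}$ curves.

We have $a_x\le b_y$ exactly when $x\cdot y$ is even, and no other distinct curves are comparable. Thus $q(P^{(k)})\ge1/8$.

A curve below some $a_x$ or above some $b_y$ has depth at most $2^{-k-1}$. For any other curve, the indices of the $a_x$ below it and those of the $b_y$ above it form mutually orthogonal subsets of $\mathbb F_2^k$. One of these has at most $2^{k/2}$ elements. So $S^*(P^{(k)})\le2^{-k/2-1}$.

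If $\ell(x,x')=i<k$, the sign of $a_x-a_{x'}$ is constant on each block of points with given first $2i+2$ digits. It is nonzero on only $2^{i+2}$ of these blocks. Hence $\operatorname{cr}(a_x,a_{x'})\le2^{i+2}$, and the same bound holds for the upper curves. Also, $\operatorname{cr}(a_x,b_y)\le2$. Two independent uniform words have a common prefix of length at least $i$ with probability $2^{-i}$, which gives the tail bound. □

## 6. Robustness of the half-region median

The maximal depth determines how much contamination the deepest curves can resist. The argument is that of Donoho and Gasko (1992). Because the supremum need not be attained in $C(I)$, we call $x$ an *$\eta$-median* of $P$ if $S_H(x,P)\ge S^*(P)-\eta$.

**Proposition 7.** *Let $P$ be a law on $C(I)$, or on $\mathbb R^d$ with $d\ge2$. For $0<\varepsilon<1$, put*

$$\varepsilon^*=\frac{S^*(P)}{1+S^*(P)},\qquad\eta=\tfrac12\,\big|\varepsilon-(1-\varepsilon)S^*(P)\big|.$$

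*If $\varepsilon<\varepsilon^*$, the $\eta$-medians of $(1-\varepsilon)P+\varepsilon H$ are bounded uniformly over all laws $H$. If $\varepsilon>\varepsilon^*$, then for every $M$ there is an $H$ for which all of them have supremum norm at least $M$.*

**Proof.** The contaminated depth of $x$ lies between $(1-\varepsilon)S_H(x,P)$ and $(1-\varepsilon)S_H(x,P)+\varepsilon$. If $\varepsilon<\varepsilon^*$, every $\eta$-median therefore satisfies

$$0<\eta\le S_H(x,P)\le P(\|X\|_\infty\ge\|x\|_\infty),$$

which bounds its norm.

If $\varepsilon>\varepsilon^*$, let $H$ be the point mass at a line running from $-M$ to $M$. This line has contaminated depth at least $\varepsilon$. A curve of norm less than $M$ is not comparable with it, so its contaminated depth is at most $(1-\varepsilon)S^*(P)=\varepsilon-2\eta$. □

The breakdown point $\varepsilon^*$ lies between $S^*(P)/2$ and $S^*(P)$. All the preceding bounds thus apply to it, up to a factor of two.

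## 7. Conclusions

Two pairwise quantities, the probability of being ordered and the mean number of crossings, guarantee the existence of a deep curve. For $q\le1/64$ and $N\ge2$, Theorems 2 and 3 give

$$c\,\frac Nq\ \le\ \sup_{q(P)\ge q,\ N(P)\le N}\ \log\frac1{S^*(P)}\ \le\ C\,\frac Nq\,\log^2\frac Nq .$$

This gives a quantitative form to the advice that the half-region depth should be used for curves that seldom cross. The first moment of the number of crossings is the lowest one that supports such a guarantee. For vectors with a fixed $q\le1/16$ and no restriction on crossings, the worst-case maximal depth and breakdown point are $\exp\{-\Theta(\sqrt d)\}$. Whether the factor $\log^2(N/q)$ can be removed remains open.

## References

Chakraborty, A., Chaudhuri, P., 2014. On data depth in infinite dimensional spaces. Annals of the Institute of Statistical Mathematics 66, 303–324.

Chazelle, B., Friedman, J., 1990. A deterministic view of random sampling and its use in geometry. Combinatorica 10, 229–249.

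Donoho, D., Gasko, M., 1992. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. Annals of Statistics 20, 1803–1827.

Fox, J., Frati, F., Pach, J., Pinchasi, R., 2010. Crossings between curves with many tangencies. In: An Irregular Mind. Bolyai Society Mathematical Studies, vol. 21, pp. 251–260.

Fox, J., Pach, J., Suk, A., 2023. A structure theorem for pseudo-segments and its applications. arXiv:2312.01028.

Fox, J., Pach, J., Tóth, C.D., 2010. Turán-type results for partial orders and intersection graphs of convex sets. Israel Journal of Mathematics 178, 29–50.

Gijbels, I., Nagy, S., 2015. Consistency of non-integrated depths for functional data. Journal of Multivariate Analysis 140, 259–282.

Hunter, Z., Milojević, A., Sudakov, B., Tomon, I., 2024. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510.

Kővári, T., Sós, V.T., Turán, P., 1954. On a problem of K. Zarankiewicz. Colloquium Mathematicum 3, 50–57.

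Kuelbs, J., Zinn, J., 2015. Half-region depth for stochastic processes. Journal of Multivariate Analysis 142, 86–105.

López-Pintado, S., Romo, J., 2011. A half-region depth for functional data. Computational Statistics and Data Analysis 55, 1679–1695.

Nieto-Reyes, A., Battey, H., 2016. A topologically valid definition of depth for functional data. Statistical Science 31, 61–79.

Pach, J., Rubin, N., Tardos, G., 2016. On the Richter–Thomassen conjecture about pairwise intersecting closed curves. Combinatorics, Probability and Computing 25, 941–958.

Pinchasi, R., Radoičić, R., 2003. Topological graphs with no self-intersecting cycle of length 4. In: Proceedings of the 19th Annual Symposium on Computational Geometry, pp. 98–103.

Rado, R., 1946. A theorem on general measure. Journal of the London Mathematical Society 21, 291–300.

Singer, N., Sudan, M., 2022. Point-hyperplane incidence geometry and the log-rank conjecture. ACM Transactions on Computation Theory 14 (2).

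Suk, A., Zhou, S., 2026. A parity Erdős–Hajnal theorem for $t$-intersecting curves. arXiv:2606.11649.
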